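# Unique Factorization of Convolution Skew-$t$ Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a sum of finitely many independent skew-$t$ vectors and an independent remainder with finite moments of all orders has only one such representation, apart from the merging of Cauchy terms with proportional dispersion matrices. The number of terms, their dimensions, their loadings, and the law of the remainder are otherwise unrestricted. In particular, one margin reveals every tail index to which it is exposed. We also find all first-order degeneracies of the family and deduce that Fisher information in the convolution skew-$t$ model is always nonsingular. When the remainder has an exponential moment, a minimum-distance estimator recovers the number and dimensions of the sources. Away from the degeneracies, it estimates their parameters at rate $T^{-1/2}$ up to a logarithmic factor. Finitely many moments do not suffice for identification, and some logarithmic factor is unavoidable.

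## 1 Introduction

An economic series is usually exposed to more sources of extreme risk than can be observed separately. A panel of $n$ assets may contain a market shock, several sector shocks, and $n$ idiosyncratic shocks, each with its own tail thickness and asymmetry. It also contains measurement error and ordinary variation for which no parametric form is credible. A model of latent tail sources can be interpreted only if the observed distribution determines those sources.

The convolution-$t$ distribution of Hansen and Tong (2024) and the convolution skew-$t$ (CST) distribution of Chen, Hansen and Tong (2026), hereafter CHT, describe such sources as independent Student-$t$ or skew-$t$ subvectors. Both papers prove identification for a square, nonsingular loading matrix and no noise. The sources then occupy complementary subspaces. CHT separate them by independent-subspace uniqueness (Gutch and Theis, 2012) or by the support of a tail measure. This geometry is lost as soon as one series is omitted, two periods are aggregated, or one more shock is added. A single margin is the extreme case. Its leading tail shows only the smallest tail index, and CHT (Section 2.3) conclude that the joint distribution is needed to recover the others.

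This paper shows that identification needs none of that geometry. We study
$$
Y=N+\Xi_1U_1+\cdots+\Xi_KU_K, \tag{1}
$$
where the $U_k$ are skew-$t$ vectors of Azzalini and Capitanio (2003), the $\Xi_k$ are arbitrary nonzero matrices, and all terms are independent. The remainder $N$ has an unknown distribution with finite moments of every order. It may be discrete, multimodal, or dependent across coordinates. The family is closed under linear maps and independent sums, and CST is the case of a constant $N$ and a nonsingular matrix $(\Xi_1,\ldots,\Xi_K)$.

Several literatures treat neighboring questions. For scalar sources, the theory of Kagan, Linnik and Rao (1973) identifies the directions of a rectangular loading matrix; see Eriksson and Koivunen (2004) and Forré (2026). It cannot separate sources with a common direction and does not generally determine their laws. Berg and Vignat (2010) compute densities of Student-$t$ convolutions, and Podgórski and Wallin (2016) determine which generalized hyperbolic subclasses are closed under convolution. Identification of finite $t$ mixtures (Holzmann, Munk and Gneiting, 2006) concerns linear relations among characteristic functions, whereas (1) concerns multiplicative ones. In deconvolution, Butucea and Matias (2005) identify a noise scale from high frequencies and obtain logarithmic rates. Gassiat, Le Corff and Lehéricy (2022) recover a light-tailed signal when the unknown noise splits into independent coordinate blocks, which requires at least two dimensions.

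We obtain four results. First, the distribution of $Y$ determines $K$, every source, and the law of $N$. The only exception is the classical stability of the Cauchy law. This holds for all positive tail indices and in every dimension, including $n=1$.

Second, we list all parameter values at which identification fails to first order. Besides repeated sources and the Cauchy relation, there is exactly one further case, which occurs at $\nu=1/2$. The nonsingularity of Fisher information that CHT assume is therefore always true.

Third, we construct an estimator that is told neither the number of sources, nor their dimensions, nor the law of $N$. If $N$ has an exponential moment, it selects the correct structure with probability tending to one. At nondegenerate parameters it attains the parametric rate up to a power of $\log T$.

Fourth, we show that no finite number of moments of $N$ gives identification, and that the exact parametric rate is unattainable in general.

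Section 2 defines the family. Sections 3 and 4 treat global and first-order identification, Section 5 treats estimation, and Section 6 gives the two impossibility results. Section 7 concludes. The appendices contain the proofs.

## 2 The family

### 2.1 Sources and lists

Let $U\sim\mathrm{ST}_r(0,I_r,\alpha,\nu)$ and let $L$ be a nonzero $n\times r$ matrix. Put $S=LL'$ and $d=L\alpha/(1+\alpha'\alpha)^{1/2}$. Then
$$
LU\overset d=W^{-1/2}\{d\,|G_0|+(S-dd')^{1/2}G\}, \tag{2}
$$
where $(G_0,G')'$ is standard normal and $W\sim\mathrm{Gamma}(\nu/2,\nu/2)$ is independent of it. We call $\tau=(\nu,S,d)$ a *source*. The admissible values are
$$
0<\nu<\infty,\qquad 0\ne S\succeq0,\qquad d\in\operatorname{col}(S),\qquad d'S^+d<1 .
$$
These are the raw invariants of CHT. They determine a full-column-rank $L$ and its shape vector $\alpha$ up to a common rotation. The *dimension* of a source is $\operatorname{rank}(S)$. A source is *symmetric* if $d=0$, and *Cauchy* if also $\nu=1$.

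The sources in (1) form a *list* $\theta=(\tau_1,\ldots,\tau_K)$, with $K\ge0$. Lists with given length and dimensions form a smooth manifold, on which we use the Euclidean distance between the entries $(\nu_k,S_k,d_k)$. The space of all lists is the disjoint union of these manifolds.

**Definition 1 (Reduced and regular lists).** A list is *reduced* if no two of its Cauchy sources have proportional matrices $S$. It is *regular* if its sources are distinct and no two symmetric sources with the same $\nu\in\{1/2,1\}$ have proportional matrices $S$.

Independent Cauchy sources with matrices $c_1^2S$ and $c_2^2S$, where $c_1,c_2>0$, add up to one with matrix $(c_1+c_2)^2S$. Every list can therefore be reduced without changing the law of $Y$. A reduced list may contain repeated non-Cauchy sources.

### 2.2 Characteristic functions of projections

We write $\mathsf I,\mathsf J,\mathsf K,\mathsf Y$ for the Bessel functions and put
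$$
\kappa_\mu(z)=z^\mu\mathsf K_\mu(z)=2^{\mu-1}\int_0^\infty w^{\mu-1}e^{-w-z^2/(4w)}\,dw,\qquad z>0. \tag{3}
$$
For a direction $u$ with $u'Su>0$, the projection of a source has the scalar parameters
$$
\lambda=\nu/2,\qquad a=(\nu\,u'Su)^{1/2},\qquad \delta=u'd/(u'Su)^{1/2}\in(-1,1). \tag{4}
$$
The standard skew-normal characteristic function is $e^{-t^2/2}+i\sqrt{2/\pi}\,t\int_0^\delta e^{-t^2(1-x^2)/2}dx$. Integrating over $W$ with (3) shows that the characteristic function of the source satisfies $\varphi_\tau(tu)=F_{\lambda,\delta}(at)$ for $t>0$, where $F_{\lambda,\delta}=A_\lambda+iB_{\lambda,\delta}$ and
$$
A_\lambda(z)=c_\lambda\kappa_\lambda(z),\qquad
B_{\lambda,\delta}(z)=c_\lambda\sqrt{\tfrac2\pi}\,z\int_0^\delta\kappa_{\lambda-1/2}\big(z\sqrt{1-x^2}\big)\,dx,\qquad
c_\lambda=\frac{2^{1-\lambda}}{\Gamma(\lambda)}. \tag{5}
$$
Kim and Genton (2011) give other forms of this function. As CHT observe, its real part is positive. We can therefore define $\varphi_\theta=\prod_k\varphi_{\tau_k}$ and $\psi_\theta=\sum_k\log\varphi_{\tau_k}$ with principal logarithms.

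## 3 Identification

### 3.1 Independence modulo smooth functions

The remainder contributes a term to $\log\varphi_Y$ that is infinitely differentiable near the origin. Identification thus asks whether the singularities of different skew-$t$ laws can cancel. The next result answers this question for the logarithms and their parameter derivatives together.

**Proposition 1 (Scalar independence).** Let $(\lambda_k,a_k,\delta_k)$ be finitely many distinct points of $(0,\infty)^2\times(-1,1)$, and let
$$
D_k=m_k+\dot\lambda_k\partial_\lambda+\dot a_k\partial_a+\dot\delta_k\partial_\delta
$$
have real coefficients. Define
$$
H(t)=\sum_kD_k\log F_{\lambda,\delta}(at)\Big|_{(\lambda_k,a_k,\delta_k)},\qquad t>0,
$$
with $H(0)=0$ and $H(-t)=\overline{H(t)}$. Suppose $H$ is $C^\infty$ near zero. Then all coefficients vanish, with two possible exceptions:

1. the coefficients $(m_k,\dot a_k)$ at points with $(\lambda_k,\delta_k)=(1/2,0)$, which satisfy $\sum(m_ka_k+\dot a_k)=0$;
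2. the coefficients $\dot\delta_k$ at points with $(\lambda_k,\delta_k)=(1/4,0)$, which satisfy $\sum\dot\delta_k\sqrt{a_k}=0$.

The proof in Appendix B uses complex zeros. Smoothness forces $H'$ to be meromorphic in the plane, with poles symmetric about the imaginary axis. Every asymmetric source has a sequence of zeros that drifts logarithmically to the right of that axis. These zeros have no mirror images, and other sources share too few of them to cancel the resulting poles. Symmetric sources are then separated by the zeros of $\mathsf K_\lambda$.

### 3.2 Identification theorem

**Theorem 1 (Unique factorization).** Let $Y$ and $\widetilde Y$ have the form (1), with reduced lists $\theta,\widetilde\theta$ and remainders $N,\widetilde N$ that have finite moments of all orders. If their characteristic functions agree near the origin, then $\widetilde\theta$ is a permutation of $\theta$. If $Y\overset d=\widetilde Y$, then also $N\overset d=\widetilde N$.

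The theorem contains the uniqueness statements in Theorems 2 and S.1 of CHT. It allows the latent subspaces to overlap, to be nested, or to coincide, and it identifies the multiplicity of a repeated source. Applying it to $u'Y$ gives the following consequence.

**Corollary 1 (Identification from one margin).** For any $u$, the law of $u'Y$ determines the triples $(\nu_k,u'S_ku,u'd_k)$ with $u'S_ku>0$, counted with multiplicity, once those with $(\nu_k,u'd_k)=(1,0)$ are merged. In particular, a sum of two or more independent skew-$t$ variables is skew-$t$ only if all of them are symmetric Cauchy variables.

## 4 First-order identification and information

Rates of convergence depend on whether a parameter change is visible at first order. For a tangent vector $v$ at $\theta$, and a direction $u$ with $u'S_ku>0$ for all $k$, put
$$
H_{v,u}(t)=\partial_v\psi_\theta(tu).
$$
Call $v$ *invisible* if $H_{v,u}$ is $C^\infty$ near $t=0$ for almost every $u$.

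**Theorem 2 (Classification of degeneracies).** A list has no nonzero invisible tangent vector if and only if it is regular. At a list that is not regular, some $v\ne0$ has $H_{v,u}\equiv0$ for almost every $u$.

The exception at $\nu=1/2$ comes from $\mathsf K_{1/4}=\mathsf K_{-1/4}$. At that tail index, a small asymmetry changes the log characteristic function by a multiple of $i\operatorname{sign}(t)|t|^{1/2}$, whatever the scale of the source.

**Corollary 2 (Nonsingular information).** In the standardized CST model under Assumption 2 of CHT, the Fisher information at the true parameter is positive definite. Their asymptotic normality theorem (Theorem 4) therefore holds without their Assumption 3.

Azzalini and Genton (2008) conjectured that the multivariate skew-$t$ avoids the information singularity of the skew-normal. For one subvector, this has been confirmed at symmetry (Arellano-Valle, 2010; Hallin and Ley, 2012). Corollary 2 covers every admissible asymmetry and any number of subvectors.

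## 5 Estimation with unknown structure

Let $\mathcal N_j$ be the weakly compact set of laws with $\mathbb E\exp(\|N\|/j)\le2$. Every law with an exponential moment belongs to some $\mathcal N_j$. Write $\|f\|_*=\sup_{\|u\|\le1}|f(u)|$.

**Theorem 3 (Stability).** Fix $j$, a compact set $\Theta$ of reduced lists, and a regular list $\theta_0$. There are constants $C,M,\varepsilon_0>0$ with the following property. Suppose $0<\varepsilon\le\varepsilon_0$, $\|\theta_1-\theta_0\|\le\sqrt\varepsilon$, $\theta\in\Theta$, and
$$
\|\varphi_N\varphi_\theta-\varphi_{N_1}\varphi_{\theta_1}\|_*\le\varepsilon
$$
for two laws $N,N_1\in\mathcal N_j$. Then, after relabeling, $\theta$ has the same length and dimensions as $\theta_0$, and
$$
\|\theta-\theta_1\|\le C\varepsilon\{\log(1/\varepsilon)\}^M. \tag{6}
$$

Deriving rates from linear independence of parameter derivatives is familiar from finite mixtures (Chen, 1995). Here the nuisance parameter is infinite-dimensional. To accuracy $\varepsilon$, however, $\log\varphi_N$ is a polynomial of degree $O(\log(1/\varepsilon))$ near zero. Such a polynomial can imitate a singularity only up to a negative power of its degree.

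The reduced lists form an open set. Choose compact sets $\Theta_j\subset\operatorname{int}\Theta_{j+1}$ that exhaust it. Let $\widehat\varphi_T$ be the empirical characteristic function of $T$ iid observations, and define
$$
\Delta_{T,j}=\min_{\theta\in\Theta_j,\;N\in\mathcal N_j}\|\widehat\varphi_T-\varphi_N\varphi_\theta\|_*,\qquad
\varepsilon_T=T^{-1/2}\log T. \tag{7}
$$
Let $\widehat\jmath$ be the first $j$ with $\Delta_{T,j}\le\varepsilon_T$, or $1$ if there is none. Let $\widehat\theta_T$ be the list in a measurable minimizer for $\widehat\jmath$.

**Theorem 4 (Structure recovery and rate).** Suppose the observations follow (1) with a reduced list $\theta_0$ and a remainder that has an exponential moment.

1. With probability tending to one, $\widehat\theta_T$ has the correct number of sources and the correct dimensions. After relabeling, $\widehat\theta_T\to\theta_0$ in probability.
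2. If $\theta_0$ is regular, there are $C,M<\infty$ such that, with probability tending to one, the distance from the relabeled $\widehat\theta_T$ to the true list is at most $CT^{-1/2}(\log T)^{M+1}$.

For each $j$, both statements hold uniformly over remainders in $\mathcal N_j$ and over true lists within $T^{-1/4}$ of $\theta_0$.

No mean or variance of $Y$ is required, and the result applies to a single observed series.

## 6 Limits of identification and estimation

One might expect identification whenever $N$ has many more moments than the sources. This fails even when all tail indices are known and equal.

**Proposition 2 (Finitely many moments do not suffice).** For every integer $J\ge1$, some distribution on $\mathbb R$ has two representations (1) in which all sources are symmetric with $\nu=3$, both remainders have finite moments of order $J$, and the two lists have no source in common.

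An unknown remainder also has a cost in the simplest case, where there is one source of known type.

**Proposition 3 (A logarithmic factor is necessary).** Let $Y=N+aX$, where $X$ is standard Cauchy. There is $c>0$ such that, for large $T$, every estimator $\widehat a$ satisfies
$$
\sup_{N\in\mathcal N_1,\;|a^2-1|\le T^{-1/4}}\Pr\big\{|\widehat a-a|\ge c\,T^{-1/2}(\log T)^{1/2}\big\}\ge\tfrac14 .
$$

## 7 Conclusion

A nonsingular loading matrix gives the CST model its closed-form likelihood, but identification does not depend on it. Skew-$t$ sources remain identified after marginalization, aggregation, and the addition of arbitrary independent noise with all moments finite. Cauchy stability is their only exact relation.

The estimation results are asymptotic. The constants depend on the true list and may be very large when sources are similar or have high tail indices. We have not determined the optimal power of $\log T$, and we do not claim that (7) can be computed efficiently.

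## References

Arellano-Valle, R. B. (2010). On the information matrix of the multivariate skew-$t$ model. *Metron*, 68, 371–386.

Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. *J. R. Stat. Soc. B*, 65, 367–389.

Azzalini, A. and Genton, M. G. (2008). Robust likelihood methods based on the skew-$t$ and related distributions. *Int. Stat. Rev.*, 76, 106–129.

Berg, C. and Vignat, C. (2010). On the density of the sum of two independent Student $t$-random vectors. *Statist. Probab. Lett.*, 80, 1043–1055.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11, 309–340.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 23, 221–233.

Chen, X., Hansen, P. R. and Tong, C. (2026). Convolution skew-$t$ distributions. arXiv:2610.41171.

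DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 10.

Eriksson, J. and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.*, 11, 601–604.

Forré, P. (2026). Foundations of independent component analysis. arXiv:2608.13229.

Garnett, J. B. (2007). *Bounded Analytic Functions*. Springer.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 50, 303–323.

Grosswald, E. (1976). The Student $t$-distribution of any degree of freedom is infinitely divisible. *Z. Wahrsch. Verw. Gebiete*, 36, 103–109.

Gutch, H. W. and Theis, F. J. (2012). Uniqueness of linear factorizations into independent subspaces. *J. Multivariate Anal.*, 112, 48–62.

Hallin, M. and Ley, C. (2012). Skew-symmetric distributions and Fisher information: a tale of two densities. *Bernoulli*, 18, 747–763.

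Hansen, P. R. and Tong, C. (2024). Convolution-$t$ distributions. arXiv:2404.00864.

Holzmann, H., Munk, A. and Gneiting, T. (2006). Identifiability of finite mixtures of elliptical distributions. *Scand. J. Statist.*, 33, 753–763.

Kagan, A. M., Linnik, Y. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Kim, H.-M. and Genton, M. G. (2011). Characteristic functions of scale mixtures of multivariate skew-normal distributions. *J. Multivariate Anal.*, 102, 1105–1117.

Podgórski, K. and Wallin, J. (2016). Convolution-invariant subclasses of generalized hyperbolic distributions. *Comm. Statist. Theory Methods*, 45, 98–103.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

Wright, E. M. (1959). Prouhet's 1851 solution of the Tarry–Escott problem of 1910. *Amer. Math. Monthly*, 66, 199–201.

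## A Analytic preliminaries

The functions in (5) continue to the Riemann surface of $\log z$ and are holomorphic in their parameters. The upper half-plane always means $0\le\arg z\le\pi$ on that surface.

We call an estimate *uniform* if it holds uniformly for parameters in a small complex neighborhood of a given real value. By Cauchy's inequality, a uniform estimate may be differentiated in the parameters. A dot denotes a directional derivative in the parameters. By (3) and dominated convergence, $A_\lambda(at)$ and $B_{\lambda,\delta}(at)$ are uniformly bounded on $0<t\le1$, and they tend uniformly to $1$ and $0$ as $t\downarrow0$.

We use four standard facts (DLMF §§10.25, 10.27, 10.34, 10.40, 10.42).

**(B1)** With $\beta=(4\mu^2-1)/8$, uniformly as $|z|\to\infty$ in $|\arg z|\le5\pi/4$,
$$
\mathsf K_\mu(z)=\sqrt{\frac{\pi}{2z}}\exp\Big\{-z+\frac\beta z-\frac{\beta}{2z^2}+\frac{\beta(3-\beta)}{6z^3}+O(|z|^{-4})\Big\}.
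$$

**(B2)** $\kappa_\mu(ze^{\pm i\pi})=\kappa_\mu(z)\mp i\pi e^{\pm i\pi\mu}z^\mu\mathsf I_\mu(z)$. Hence $\mathsf K_\mu(ze^{i\pi})+\mathsf K_\mu(ze^{-i\pi})=2\cos(\pi\mu)\mathsf K_\mu(z)$ and
$$
\kappa_\mu(ze^{i\pi})-\kappa_\mu(ze^{-i\pi})=-2\pi i\cos(\pi\mu)\,z^\mu\mathsf I_\mu(z). \tag{8}
$$

**(B3)** $\mathsf K_\mu=\pi(\mathsf I_{-\mu}-\mathsf I_\mu)/(2\sin\pi\mu)$, with limits taken at integers, where $\mathsf I_\mu(z)=\sum_{j\ge0}(z/2)^{\mu+2j}/\{j!\,\Gamma(\mu+j+1)\}$. Hence $\kappa_\mu$ and $\partial_\mu\kappa_\mu$ have the form $f(z^2)+z^{2\mu}\sum_{j=0}^2f_j(z^2)\log^jz$, with $f$ and $f_j$ entire.

**(B4)** For real $\mu$, the zeros of $\mathsf K_\mu$ are simple, and none lies in $|\arg z|\le\pi/2$. For $\mu>-1$, $\mathsf I_\mu$ has no zeros in $|\arg z|<\pi/2$.

### A.1 The asymmetry ratio

For $0<\delta<1$, put
$$
\rho(t)=\frac{F_{\lambda,\delta}(at)}{2A_\lambda(at)},\qquad b=\sqrt{1-\delta^2},\qquad \omega=a(1-b),\qquad \xi=\lambda\log b-\tfrac12\log(1+b).
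$$
Because $B_{\lambda,\delta}$ is odd in $\delta$,
$$
F_{\lambda,\delta}(at)=2A_\lambda(at)\rho(t),\qquad F_{\lambda,-\delta}(at)=2A_\lambda(at)\{1-\rho(t)\}. \tag{9}
$$

**Lemma 1 (Growth of the ratio).** For large $|t|$ in the upper half-plane, $\rho=e^{\ell}$, where uniformly
$$
\ell(t)=\omega t-\tfrac12\log(\omega t)+\xi+\log(i/\sqrt{2\pi})+O(|t|^{-1}). \tag{10}
$$

*Proof.* A Gaussian integral in (3) gives, for $z>0$,
$$
\kappa_\lambda(z)=\sqrt{2/\pi}\,z\int_0^\infty\kappa_{\lambda-1/2}\big(z\sqrt{1+s^2}\big)\,ds.
$$
Adding $A_\lambda$ to $iB_{\lambda,\delta}$ therefore extends the path in (5), so that it runs from $i\infty$ to $0$ and then to $\delta$. Substituting $y=\sqrt{1-x^2}$ gives
$$
F_{\lambda,\delta}(z)=ic_\lambda\sqrt{2/\pi}\,z\int_b^\infty\kappa_{\lambda-1/2}(zy)\,\frac{y\,dy}{\sqrt{1-y^2}},
$$
where the path passes below $y=1$. Rotating the path to the ray $y=b+se^{-i\vartheta}$, with $0<\vartheta<\pi$, continues this identity to $|\arg z-\vartheta|<\pi/2$. It extends to nearby complex parameters by analyticity.

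Take $\vartheta\in\{\pi/4,3\pi/4\}$ and $|\arg z-\vartheta|\le3\pi/8$. These two sectors cover $-\pi/8\le\arg z\le9\pi/8$. The rays stay away from $0$ and $\pm1$, so (B1) applies along them. The integral is dominated by its endpoint, and uniformly
$$
F_{\lambda,\delta}(z)=ic_\lambda z^\lambda\int\frac{y^\lambda e^{-zy}}{\sqrt{1-y^2}}\{1+O(|z|^{-1})\}\,dy
=ic_\lambda\frac{b^\lambda}{\delta}z^{\lambda-1}e^{-bz}\{1+O(|z|^{-1})\}.
$$
Divide by $2A_\lambda(z)=c_\lambda\sqrt{2\pi}\,z^{\lambda-1/2}e^{-z}\{1+O(|z|^{-1})\}$ and use $\delta^2=(1-b)(1+b)$. $\square$

**Lemma 2 (The ratio identifies a source).** The function $\rho$ determines $(\lambda,a,\delta)\in(0,\infty)^2\times(0,1)$. If $\dot\rho\equiv0$ in a real direction, then that direction is zero.

*Proof.* The function $\rho$ determines $r(t)=B_{\lambda,\delta}(at)/A_\lambda(at)$ on the whole surface. By (B2) and (B3), as $z\downarrow0$,
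$$
A_\lambda(ze^{i\pi})=A_\lambda(z)+O(z^\nu),\qquad
B_{\lambda,\delta}(ze^{i\pi})=-B_{\lambda,\delta}(z)+C_1z^\nu\{1+O(z^2)\}.
$$
Here $C_1$ is a nonzero multiple of $\int_0^\delta(1-x^2)^{\lambda-1/2}dx$. Hence, uniformly,
$$
r(te^{i\pi})+r(t)=C_1a^\nu t^\nu\{1+o(1)\}.
$$
This determines $\nu$. The derivative of the left side is $t^\nu[\dot\nu\{C_1a^\nu+o(1)\}\log t+O(1)]$, so $\dot\rho\equiv0$ implies $\dot\nu=0$.

Now hold $\lambda$ fixed. By (10), $\rho$ determines $\omega$ and $\xi$, and $\dot\rho\equiv0$ implies $\dot\omega=\dot\xi=0$. If $\lambda\ge1/4$, then
$$
\frac{\partial\xi}{\partial b}=\frac\lambda b-\frac1{2(1+b)}>0\qquad\text{for }0<b<1.
$$
Both assertions follow for $b$, and then for $a=\omega/(1-b)$.

If $\lambda<1/4$, (B3) gives $A_\lambda(z)=1-C_2z^\nu+O(z^2)$ and $B_{\lambda,\delta}(z)=C_3z^\nu+O(z)$. Here $C_3>0$, and $C_2>0$ depends only on $\lambda$. Thus, uniformly in $(a,\delta)$,
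$$
t^\nu/r(t)=(C_3a^\nu)^{-1}\{1-C_2a^\nu t^\nu+O(t^{1-\nu})\}.
$$
Since $1-\nu>\nu$, the first two coefficients give both assertions for $a$. They then follow for $b=1-\omega/a$. $\square$

### A.2 Odd degrees of freedom

For an integer $q\ge0$, we have $A_{q+1/2}(z)=e^{-z}P_q(z)$, where $P_q$ is a real polynomial of degree $q$. For $q\ge1$, let $\vartheta_q\in(\pi/2,\pi]$ be the smallest positive argument of a zero of $P_q$.

**Lemma 3 (Extreme zeros).** The sequence $\vartheta_q$ is strictly decreasing.

*Proof.* From $P_1=1+z$ and $P_2=1+z+z^2/3$ we get $\vartheta_1=\pi$ and $\vartheta_2=5\pi/6$.

Let $z(\lambda)$ be a zero of $\mathsf K_\lambda$ in the open second quadrant. Then $c=ze^{-i\pi/2}$ is a zero of $\mathsf J_\lambda-i\mathsf Y_\lambda$ in the open first quadrant. For $\operatorname{Re}c>0$, Watson (1944, §13.73) proves
$$
\mathsf J_\lambda(c)\,\partial_\lambda\mathsf Y_\lambda(c)-\mathsf Y_\lambda(c)\,\partial_\lambda\mathsf J_\lambda(c)=-\frac4\pi\int_0^\infty\mathsf K_0(2c\sinh s)e^{-2\lambda s}ds .
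$$
The ratio $\mathsf Y_\lambda/\mathsf J_\lambda$ is constant along $c(\lambda)$, and the Wronskian is $2/(\pi c)$. Therefore
$$
\frac{d\log c}{d\lambda}=2\int_0^\infty\mathsf K_0(2c\sinh s)e^{-2\lambda s}ds
=2\int_0^\infty\frac{y\,\mathsf I_\lambda(y)\mathsf K_\lambda(y)}{y^2+c^2}\,dy .
$$
The second equality uses $\mathsf K_0(cx)=\int_0^\infty y\mathsf J_0(xy)(y^2+c^2)^{-1}dy$ and $\mathsf I_\lambda(y)\mathsf K_\lambda(y)=\int_0^\infty\mathsf J_0(2y\sinh s)e^{-2\lambda s}ds$ (DLMF 10.22.46 and 10.32.16). The bound $|\mathsf J_0(x)|\le x^{-1/2}$ justifies the interchange.

Since $\operatorname{Im}c^2>0$, the argument of $z(\lambda)$ strictly decreases. By (B4), the zero is simple and cannot reach the imaginary axis. By (B1) and (B3), it cannot approach $\infty$ or $0$ while $\lambda$ stays in a compact interval. Starting from a zero with argument $\vartheta_q$, $q\ge2$, we can thus follow it from $\lambda=q+1/2$ to $\lambda=q+3/2$. This gives $\vartheta_{q+1}<\vartheta_q$. $\square$

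## B Proof of Proposition 1

The proof has five steps. The first converts smoothness into a statement about poles, and the second eliminates the asymmetric points. The last three treat the symmetric points. *Factor $k$* means the function $t\mapsto F_{\lambda_k,\delta_k}(a_kt)$.

### Step 1: meromorphic continuation

By (5) and (B3), $F_{\lambda,\delta}(at)-1$ and its parameter derivatives are linear combinations of
$$
t,\qquad t^\nu,\qquad t^\nu\log t,\qquad t^\nu\log^2t,
$$
with coefficients that are entire in $t$. For small $t>0$, $H$ is therefore an absolutely convergent power series in finitely many such quantities. Collecting terms gives
$$
H(t)=\sum_{\gamma}t^\gamma p_\gamma(\log t), \tag{11}
$$
where the $p_\gamma$ are polynomials and only finitely many exponents $\gamma>0$ lie below any bound. For each $J$, the terms with $\gamma>J$ sum to $O(t^{J+\eta})$ for some $\eta>0$. This expansion does not use the smoothness hypothesis.

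If $H$ is $C^\infty$, comparison with Taylor's formula removes all logarithms and all noninteger powers. So $H(t)=\sum_jH_jt^j$ for small $t>0$, and the series converges. Matching derivatives from the left gives $H_j=(-1)^j\overline{H_j}$. Thus $h=H'$ is holomorphic near zero, and
$$
h(-\bar t)=-\overline{h(t)}. \tag{12}
$$

We also have $h=\sum_kh_k$, where $h_k=D_k\partial_t\log F_{\lambda,\delta}(at)$ is meromorphic on the surface of $\log t$. The identity $h(te^{2\pi i})=h(t)$ holds for small $t$, and hence everywhere. So $h$ is meromorphic on $\mathbb C$ and satisfies (12) throughout.

The term $h_k$ has poles only at zeros of factor $k$. A simple zero $t_0$ depends holomorphically on the parameters, and near it
$$
h_k(t)=\frac{m_k}{t-t_0}+\frac{\dot t_0}{(t-t_0)^2}+\text{a holomorphic function}. \tag{13}
$$
Consequently, if $h$ has no pole at $t_0$ and no other factor vanishes there, then $m_k=0$ and $\dot t_0=0$.

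### Step 2: asymmetric points

For $\delta_l\ne0$, let $\rho_l,\ell_l,\omega_l$ be the quantities of Appendix A.1 at $(\lambda_l,a_l,|\delta_l|)$. Consider large $|t|$ in the upper half-plane. By (B1), (9) and (10), factors with $\delta_l\ge0$ have no zeros there. A factor with $\delta_l<0$ vanishes there exactly when $\rho_l=1$.

Fix $k$ with $\delta_k<0$. On discs of fixed radius about $t_j^0=(2\pi ij+\frac12\log j)/\omega_k$, equation (10) gives
$$
\ell_k(t)-2\pi ij=\omega_k(t-t_j^0)+\text{const}+o(1).
$$
By Rouché's theorem, for each large $j$ factor $k$ has a simple zero $t_j$ with
$$
\ell_k(t_j)=2\pi ij,\qquad \operatorname{Im}t_j=\frac{2\pi j}{\omega_k}+O(1),\qquad \operatorname{Re}t_j=\frac{\log j}{2\omega_k}+O(1). \tag{14}
$$
At the mirror points $-\bar t_j$, every $\rho_l$ tends to zero, so no factor vanishes. Thus $h$ has no pole at $-\bar t_j$. By (12), it has none at $t_j$.

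Call a set $\mathcal J$ of indices *thick* if $\sum_{j\in\mathcal J}1/j=\infty$. The zeros of a nonzero bounded holomorphic function on $\{\operatorname{Im}t>R\}$ satisfy the Blaschke condition $\sum(\operatorname{Im}t-R)/(1+|t|^2)<\infty$ (Garnett, 2007, Chapter II). By (14), a bounded holomorphic function that vanishes at $t_j$ for a thick set of indices is therefore identically zero.

Suppose factor $l$ vanishes at $t_j$ for a thick set of indices. Then $\delta_l<0$, and on that set
$$
0=\operatorname{Re}\ell_l(t_j)=\tfrac12(\omega_l/\omega_k-1)\log j+O(1).
$$
Hence $\omega_l=\omega_k$. By (10), $\rho_l/\rho_k-1$ is then bounded and holomorphic on $\{\operatorname{Im}t>R\}$ for large $R$. It vanishes at these $t_j$, so $\rho_l\equiv\rho_k$. Lemma 2 gives $l=k$.

It follows that the indices at which only factor $k$ vanishes form a thick set. For these indices, (13) gives $m_k=0$ and $\dot t_j=0$, so $\dot\ell_k(t_j)=0$ by (14). Since $\dot\ell_k(t)=\dot\omega_kt+O(1)$, we get $\dot\omega_k=0$. Then $\dot\ell_k$ is bounded, and so it vanishes identically. Lemma 2 now gives $D_k=0$.

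Replacing $H(t)$ by $H(-t)$ reverses the sign of every $\delta_k$ and $\dot\delta_k$. Hence $D_k=0$ also when $\delta_k>0$.

### Step 3: reduction to exact identities

All remaining points have $\delta_k=0$. By (5),
$$
\partial_\delta\log F_{\lambda,\delta}(z)\big|_{\delta=0}=i\sqrt{2/\pi}\,g_\lambda(z),\qquad
g_\lambda(z)=z^{1/2}\,\frac{\mathsf K_{\lambda-1/2}(z)}{\mathsf K_\lambda(z)} .
$$
By (B4), $h$ has no poles in the closed right half-plane, and by (B1) it is bounded there. By (12), it is a bounded entire function, and hence a purely imaginary constant. As $t\to+\infty$, $\operatorname{Im}h(t)=O(t^{-1/2})$. Therefore $h\equiv0$ and $H\equiv0$.

Taking real and imaginary parts for $t>0$ gives
$$
\sum_k(m_k+\dot\lambda_k\partial_\lambda+\dot a_k\partial_a)\log A_{\lambda}(at)\Big|_{(\lambda_k,a_k)}=0, \tag{15}
$$
$$
\sum_k\dot\delta_k\,g_{\lambda_k}(a_kt)=0. \tag{16}
$$
Both identities continue over the surface of $\log t$. The criterion following (13) applies to the $t$-derivative of (15).

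### Step 4: degrees of freedom that are not odd integers

By (B1) and (B2), for large $z$ in the upper half-plane,
$$
\mathsf K_\lambda(ze^{i\pi})=-\mathsf K_\lambda(ze^{-i\pi})\{1-\sigma_\lambda(z)\},
$$
where $\mathsf K_\lambda(ze^{-i\pi})\ne0$ and
$$
\sigma_\lambda(z)=-2i\cos(\pi\lambda)\exp\Big\{-2z+\frac{2\beta}z+\frac{\beta(3-\beta)}{3z^3}+O(|z|^{-4})\Big\}.
$$
Suppose $\cos\pi\lambda\ne0$, so that $\beta=(4\lambda^2-1)/8\ne0$. Write $\sigma_\lambda(at)=e^{-2a\chi(t)}$, with
$$
\chi(t)=t+\text{const}-\frac{\beta}{a^2t}-\frac{\beta(3-\beta)}{6a^4t^3}+O(|t|^{-4}). \tag{17}
$$
By Rouché's theorem, the equation $a\chi(t)=\pi ij$ has a simple solution $t_j=\pi ij/a+O(1)$ for each large $j$. Then $\mathsf K_\lambda(at_je^{i\pi})=0$.

*Claim.* Let $\tilde\lambda\ge0$ and $\tilde a>0$. If $\mathsf K_{\tilde\lambda}(\tilde at_je^{i\pi})=0$ for a set of indices of positive upper density, then $(\tilde\lambda,\tilde a)=(\lambda,a)$.

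To prove the claim, note first that $\cos\pi\tilde\lambda\ne0$, since otherwise there are no large zeros. On the given set,
$$
\tilde a\tilde\chi(t_j)/(\pi i)=(\tilde a/a)j+\text{const}+o(1)
$$
is an integer. If $\tilde a/a$ were irrational, Weyl's equidistribution theorem would give the set density zero. So $\tilde a/a$ is rational. The differences $\tilde\chi(t_j)-\chi(t_j)$ then lie in the discrete set $\pi i(\mathbb Z/\tilde a+\mathbb Z/a)$. They converge by (17), so they eventually equal their limit. Hence the coefficients of $t^{-1}$ and $t^{-3}$ in (17) agree, which gives
$$
\beta/a^2=\tilde\beta/\tilde a^2,\qquad \beta/a^4=\tilde\beta/\tilde a^4 .
$$
As $\beta\ne0$, the claim follows.

Apply this to a point with $\cos\pi\lambda_k\ne0$. For a set of indices of density one, only factor $k$ vanishes at $t_je^{i\pi}$. Equation (15) gives $m_k=0$ and $\dot t_j=0$ there. The parameter derivative of $a\chi$ thus vanishes at these $t_j$, that is,
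$$
\dot a_kt_j+\text{const}-\frac{\dot\beta_ka_k-\beta_k\dot a_k}{a_k^2\,t_j}+O(|t_j|^{-3})=0 .
$$
Hence $\dot a_k=0$ and $\dot\beta_k=\lambda_k\dot\lambda_k=0$.

If $\dot\delta_k\ne0$, then (16) requires the numerator $\mathsf K_{|\lambda_k-1/2|}$ of $g_{\lambda_k}$ to vanish at the same points. The claim gives $|\lambda_k-1/2|=\lambda_k$, so $\lambda_k=1/4$. Since $g_{1/4}(z)=z^{1/2}$, these points contribute $c_*t^{1/2}$ to (16), where $c_*=\sum_{\lambda_k=1/4}\dot\delta_k\sqrt{a_k}$. This contribution has no poles.

### Step 5: odd degrees of freedom

It remains to treat the points with $\lambda_k=q_k+1/2$ and $D_k\ne0$. Suppose the largest $q_k$ is $q\ge1$. Among the points that attain it, choose $k$ with the largest $a_k$.

Let $\zeta e^{i\pi}$, with $|\arg\zeta|<\pi/2$, be the zero of $P_q$ of smallest modulus among those with argument $\vartheta_q$. By Lemma 3 and the choice of $a_k$, no other remaining factor vanishes at either of the points $t_\pm=\zeta e^{\pm i\pi}/a_k$. Equations (15) and (16) therefore give $m_k=0$ and
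$$
(\dot\lambda_k\partial_\lambda+\dot a_k\partial_a)\kappa_\lambda(at_\pm)=0,\qquad \dot\delta_k\,\kappa_q(a_kt_\pm)=0 .
$$
Subtract the equations for the two signs and use (8). Since $\cos\pi\lambda_k=0$, while $\sin\pi\lambda_k$ and $\cos\pi q$ are nonzero, we obtain
$$
\dot\lambda_k\,\mathsf I_{q+1/2}(\zeta)=0,\qquad \dot\delta_k\,\mathsf I_q(\zeta)=0 .
$$
By (B4), $\dot\lambda_k=\dot\delta_k=0$. The zero is simple, so $\dot a_k=0$ as well. This contradicts $D_k\ne0$.

Only points with $\lambda_k=1/2$ remain, and their scales $a_k$ are distinct. Here $A_{1/2}(z)=e^{-z}$ and $g_{1/2}(z)=\sqrt{2/\pi}\,ze^z\mathsf K_0(z)$. Subtracting the continuations of (15) to $te^{\pm i\pi}$ and using (8) gives
$$
\sum_k\dot\lambda_k(1-e^{-2a_kt})=0,
$$
so every $\dot\lambda_k$ is zero. The same operation on (16) gives
$$
c_*t^{1/2}+\sqrt{2\pi}\sum_k\dot\delta_k\,a_kt\,e^{-a_kt}\,\mathsf I_0(a_kt)=0 .
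$$
The sum is entire, so $c_*=0$. As $t\to-\infty$, its terms grow at distinct exponential rates, so every $\dot\delta_k$ in it is zero. Finally, (15) reduces to $\sum(m_ka_k+\dot a_k)=0$. $\square$

## C Proofs for identification and information

For finitely many distinct sources, call $u$ *generic* if every $u'S_ku$ is positive, the points (4) are distinct, and $u'd_k\ne0$ whenever $d_k\ne0$. Almost every $u$ is generic.

**Lemma 4 (Powers of quadratic forms).** Let $S_k\succeq0$ be nonzero and pairwise nonproportional, let $f_k$ be polynomials, and let $\gamma\in\{1/4,1/2\}$. If $\sum_kf_k(u)(u'S_ku)^{-\gamma}=0$ for almost every $u$, then every $f_k$ is zero.

*Proof.* By continuity, the identity holds wherever all the forms are positive. On almost every line $u=u_0+su_1$, the forms are pairwise nonproportional nonnegative quadratics in $s$. Their sets of complex roots are therefore disjoint.

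Suppose the $k$th quadratic has a real double root $s_0$. The other terms are smooth at $s_0$, so $f_k|s-s_0|^{-2\gamma}$ extends smoothly there. This forces $f_k=0$ on the line. If instead it has a nonreal root, continue the identity from large real $s$ around that root. The $k$th term is multiplied by $e^{-2\pi i\gamma}\ne1$ and the others are unchanged, so again $f_k=0$ on the line. $\square$

### C.1 Proof of Theorem 1

Near the origin, $\psi_\theta-\psi_{\widetilde\theta}=\log\varphi_{\widetilde N}-\log\varphi_N$, which is $C^\infty$. Enumerate the distinct sources that occur in either list. Let $m_k$ be the multiplicity of source $k$ in $\theta$ minus its multiplicity in $\widetilde\theta$.

For generic $u$, apply Proposition 1 with $D_k=m_k$. It gives $m_k=0$ for every non-Cauchy source, and
$$
\sum_{\text{Cauchy}}m_k(u'S_ku)^{1/2}=0 .
$$
Group the proportional matrices and apply Lemma 4 with $\gamma=1/2$. The sum vanishes within each group. Each reduced list has at most one source in a group, so the Cauchy sources agree as well.

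If the two laws are equal, divide their characteristic functions by $\varphi_\theta$, which has no real zeros. This gives $\varphi_N=\varphi_{\widetilde N}$. $\square$

### C.2 Proof of Theorem 2

Let $\theta$ be regular and let $v=(\dot\nu_k,\dot S_k,\dot d_k)_k$ be invisible. For almost every $u$, Proposition 1 applies to $H_{v,u}$ with $m_k=0$. By (4), it gives

- $\dot\nu_k=0$ for every source;
- $u'\dot S_ku=0$, unless $(\nu_k,d_k)=(1,0)$;
- $u'\dot d_k=0$, unless $(\nu_k,d_k)=(1/2,0)$.

The two exceptional relations become
$$
\sum_{(\nu_k,d_k)=(1,0)}\frac{u'\dot S_ku}{(u'S_ku)^{1/2}}=0,\qquad
\sum_{(\nu_k,d_k)=(1/2,0)}\frac{u'\dot d_k}{(u'S_ku)^{1/4}}=0 .
$$
Regularity and Lemma 4 give $v=0$.

Conversely, if two sources coincide, move them in opposite directions. If two Cauchy sources have $S_l=cS_k$, take $\dot S_k=S_k$ and $\dot S_l=-c^{1/2}S_k$. If two symmetric sources with $\nu=1/2$ have $S_l=cS_k$, take $0\ne\dot d_k\in\operatorname{col}(S_k)$ and $\dot d_l=-c^{1/4}\dot d_k$. In each case $H_{v,u}\equiv0$. $\square$

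### C.3 Proof of Corollary 2

Suppose a direction in the normalized parameter space has zero information. The derivative of the density in that direction then vanishes almost everywhere. The density is differentiable as a map into $L^1$ (CHT, Proposition 6), so the derivative of the characteristic function vanishes too. In raw coordinates, with location $\mu^{\mathrm r}$, this reads
$$
itu'\dot\mu^{\mathrm r}+H_{v,u}(t)=0 .
$$
The list is regular, because the spaces $\operatorname{col}(S_k)$ are linearly independent. Theorem 2 gives $v=0$, and then $\dot\mu^{\mathrm r}=0$. The recovery formulas in Theorems 2 and 5 of CHT express the normalized parameter as a smooth function of $\mu^{\mathrm r}$ and the triples $(\nu_k,S_k,d_k)$. Hence the original direction is zero. $\square$

## D Proofs for estimation

### D.1 Proof of Theorem 3

**Step 1: localization.** Consider any sequence of configurations with $\varepsilon\to0$. By compactness, $\theta$, $N$ and $N_1$ converge along a subsequence. By (2), $\varphi_\theta$ is continuous in $\theta$, so the two limiting characteristic functions agree on the unit ball. Theorem 1 shows that the limit of $\theta$ is a permutation of $\theta_0$.

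Hence, for small $\varepsilon$, a relabeling of $\theta$ lies in any prescribed neighborhood of $\theta_0$ in its manifold. This step requires only that $\theta_0$ be reduced. In local coordinates, put $v=\theta-\theta_1$ and $s=\|v\|$.

**Step 2: distance from polynomials.** Evaluate $H_{v,u}$ at $\theta_0$. On each side of zero it has an expansion of the form (11). Let $G^J_{v,u}$ collect the terms with exponents at most $J$, and let $\mathcal P_J$ be the complex polynomials of degree at most $J$.

If $G^J_{v,u}\in\mathcal P_J$ for every $J$, then $H_{v,u}$ is analytic at zero. By Theorem 2, the subspaces $\{v:G^J_{v,u}\in\mathcal P_J\}$ therefore have trivial intersection over all $u$ and $J$. They decrease in $J$, and the tangent space is finite-dimensional. So one integer $J$ and finitely many unit vectors $u_i$ already give a trivial intersection.

Define
$$
e_w(f)=\inf_{p\in\mathcal P_J}\ \sup_{|t|\le w}|f(t)-p(t)| .
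$$
Then $\max_ie_1(G^J_{v,u_i})$ is a norm in $v$.

The functions $G^J_{v,u_i}$ and the space $\mathcal P_J$ lie in the span of the constants and finitely many functions $1\{\pm t>0\}|t|^\gamma\log^l|t|$, with $0<\gamma\le J$ and $0\le l\le q$. This span is invariant under dilation. For small $w$, the map $G(t)\mapsto G(t/w)$ has norm at most $Cw^{-J}|\log w|^q$ on it. Hence $e_1(G)\le Cw^{-J}|\log w|^qe_w(G)$.

On $[-w,w]$, we have $H_{v,u_i}-G^J_{v,u_i}=O(sw^{J+2\eta})$ for some $\eta\in(0,1/2)$. It follows that, for all $v$ and all sufficiently small $w$,
$$
\max_ie_w(H_{v,u_i})\ge c\,s\,w^{J+\eta}. \tag{18}
$$

**Step 3: removing the remainder.** We may assume $s>\varepsilon$. Put $t_*=1/(4j)$. For a law in $\mathcal N_j$ and complex $|t|\le2t_*$, Jensen's inequality gives $|\varphi_N(tu_i)-1|\le\sqrt2-1$. So
$$
f_i(t)=\log\varphi_{N_1}(tu_i)-\log\varphi_N(tu_i)
$$
is holomorphic and bounded by $2$ on that disc.

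On $[-t_*,t_*]$, the function $\varphi_{N_1}\varphi_{\theta_1}(tu_i)$ is bounded away from zero. By Appendix A, the first two parameter derivatives of $\psi_\theta(tu_i)$ are bounded near $\theta_0$. Taking logarithms and using $2s\sqrt\varepsilon\le\varepsilon+s^2$ gives
$$
f_i(t)=\psi_\theta(tu_i)-\psi_{\theta_1}(tu_i)+O(\varepsilon)=H_{v,u_i}(t)+O(\varepsilon+s^2).
$$

Let $p_i$ be the Taylor polynomial of $f_i$ of degree $L=\lceil2\log_2(1/s)\rceil$. Its error on $[-t_*,t_*]$ is $O(2^{-L})=O(s^2)$. On this interval, therefore, $|H_{v,u_i}-p_i|\le C(\varepsilon+s^2)$ and $|p_i|\le Cs$. Markov's inequality for polynomials gives $|p_i^{(J+1)}|\le CsL^{2J+2}$. Truncating $p_i$ at degree $J$ and using (18), we get
$$
c\,s\,w^{J+\eta}\le C(\varepsilon+s^2)+CsL^{2J+2}w^{J+1}.
$$

Choose $w=c_1L^{-(2J+2)/(1-\eta)}$, with $c_1$ small enough to absorb the last term. Then
$$
s\le CL^M(\varepsilon+s^2),\qquad M=\frac{(2J+2)(J+\eta)}{1-\eta}.
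$$
Since $sL^M\to0$ as $s\to0$, Step 1 lets us absorb the term in $s^2$. Finally, $s>\varepsilon$ gives $L\le C\log(1/\varepsilon)$, and (6) follows. $\square$

### D.2 Proof of Theorem 4

Let $\theta_1$ be the true list and $N_1$ the true remainder. For some $\gamma\in(0,1]$, $\mathbb E\|Y\|^\gamma$ is bounded over the laws considered. We also have
$$
|e^{iu'y}-e^{i\tilde u'y}|\le2\|u-\tilde u\|^\gamma\|y\|^\gamma .
$$
Replacing the unit ball by a grid of mesh $T^{-1/\gamma}$ therefore changes $\|\widehat\varphi_T-\varphi_Y\|_*$ by $O_p(1/T)$. The grid has polynomially many points. Hoeffding's inequality then gives $\|\widehat\varphi_T-\varphi_Y\|_*\le\varepsilon_T$ with probability tending to one, uniformly over these laws.

Choose $j_0$ with $\theta_0\in\operatorname{int}\Theta_{j_0}$ and $N_1\in\mathcal N_{j_0}$. For large $T$, the preceding event implies $\widehat\jmath\le j_0$. The fitted pair then lies in $\Theta_{j_0}\times\mathcal N_{j_0}$, and its characteristic function is within $2\varepsilon_T$ of $\varphi_Y$. Since $T^{-1/4}\le(2\varepsilon_T)^{1/2}$, Step 1 of Appendix D.1 proves the first assertion. Theorem 3 with $\varepsilon=2\varepsilon_T$ proves the second. $\square$

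## E Proofs of the impossibility results

### E.1 Proof of Proposition 2

The symmetric source with $\nu=3$ has characteristic function $(1+a|t|)e^{-a|t|}$. Differentiation in $t$ verifies the identities
$$
a|t|-\log(1+a|t|)=\frac1\pi\int_0^\infty\log\Big(1+\frac{t^2}{y^2}\Big)\frac{a^3y^2}{1+a^2y^2}\,dy,
$$
$$
\log\Big(1+\frac{t^2}{y^2}\Big)=\int_{\mathbb R}(1-\cos tx)\frac{e^{-y|x|}}{|x|}\,dx .
$$
The source is thus infinitely divisible, as in Grosswald (1976), with Lévy density
$$
\Lambda_a(x)=\frac1{\pi|x|}\int_0^\infty e^{-y|x|}\frac{a^3y^2}{1+a^2y^2}\,dy .
$$

By Prouhet's theorem (Wright, 1959), the set $\{1,\ldots,2^{J+1}\}$ splits into two sets $\mathcal A$ and $\mathcal B$ with equal power sums of degrees $0,\ldots,J$. The difference between the sums of $a^3y^2/(1+a^2y^2)$ over $\mathcal A$ and over $\mathcal B$ is then bounded, and it is $O(y^J)$ at zero. Hence
$$
f=\sum_{a\in\mathcal A}\Lambda_a-\sum_{a\in\mathcal B}\Lambda_a=O(|x|^{-J-2})\qquad\text{as }|x|\to\infty .
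$$
Let $N$ and $\widetilde N$ be symmetric and infinitely divisible, with no Gaussian part and Lévy densities $f^-$ and $f^+$. They have finite moments of order $J$, because their Lévy measures do on $\{|x|>1\}$ (Sato, 1999, Theorem 25.3). Since
$$
f^-+\sum_{\mathcal A}\Lambda_a=f^++\sum_{\mathcal B}\Lambda_a,
$$
the two representations have the same law. $\square$

### E.2 Proof of Proposition 3

Put $R=\frac18\log T$ and $s=c_0(R/T)^{1/2}$. A Cauchy variable of scale $s$ has Lévy density $s/(\pi x^2)$. Write it as an independent sum $N_s+V$, where $N_s$ contains the jumps of size at most $R$. Then $N_s\to0$ in probability and
$$
\mathbb E\cosh(2N_s)\le\exp(Cse^{2R})\to1 .
$$
By uniform integrability, $\mathbb Ee^{|N_s|}\to1$. Thus $N_s\in\mathcal N_1$ for large $T$.

Compare $(a,N)=(1,N_s)$ with $(a,N)=(1+s,0)$. The corresponding laws are those of $X+N_s$ and $X+V+N_s$. Their chi-square divergence is at most the divergence $\chi^2$ of the law of $X+V$ from that of $X$.

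Let $f_b$ be the Cauchy density of scale $b$. The variable $V$ is compound Poisson with rate $\Lambda=2s/(\pi R)$, and its jump density satisfies $R(2x^2)^{-1}1\{|x|>R\}\le\pi f_R(x)$. The density of $X+V$ is therefore $e^{-\Lambda}f_1$ plus a nonnegative function bounded by $\sum_{m\ge1}(\pi\Lambda)^mf_{1+mR}/m!$.

For $b\ge1$ we have $f_b\le bf_1$, and so $\int f_b^2/f_1\le b$. Minkowski's inequality gives
$$
\chi\le\Lambda+\sum_{m\ge1}\frac{(\pi\Lambda)^m}{m!}(1+mR)^{1/2}\le C\Lambda\sqrt R .
$$
Hence $\chi^2\le Cs^2/R=Cc_0^2/T$. For small $c_0$, the two laws of the sample have total variation distance at most $1/2$. Under at least one of them, any estimator errs by $s/2$ or more with probability at least $1/4$. $\square$
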